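# WHEN DESIRABLE DIVERGENCE SINGLES OUT THE GLOBAL MINIMIZER: GAUSS-NEWTON METHODS FOR ERRORS-IN-VARIABLES ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full step constrained Gauss-Newton method is attracted only by local minimizers that survive a mirroring of the measurement data. We show that this local test becomes a global one for errors-in-variables problems with bilinear constraints, provided that an asymmetry index $\tau$ of the noise structure is below one. The index vanishes for regression with arbitrary heteroscedastic errors, for linear instrumental variables and for rational models, each with independent measurements. For exact data and full rank constraints, every non-global stationary point has divergence rate at least $2/(1+\tau)$. This bound and the threshold $\tau=1$ are sharp. We then consider $m$ equations in $n$ parameters, with Gaussian noise and uniformly comparable equation covariances. Once the signal energy exceeds a constant times $\sqrt{mn}+n$, the maximum likelihood estimate is, with high probability, locally attracting and the only stationary point that survives mirroring. For $m\gg n$ no estimator can do with a smaller order of energy, and above it there can still be $2^n$ local minimizers. From almost every initial guess, any regular limit of the method is therefore the global minimizer. We do not claim that full steps always converge. Under the same statistical assumptions, and for every $\tau$, Sequential Convex Programming with line search on a semidefinite lifting converges to the maximum likelihood estimate from every initial guess.

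## 1. INTRODUCTION

The subject of this paper is the estimation problem

$$\min_{x\in\mathbb R^N,\;w\in\mathbb R^{n+1}}\ \tfrac12\|x-\eta\|_{\Sigma^{-1}}^2\qquad\text{s.t.}\qquad T(w)x=b(w),\quad h(w)=0. \tag{1}$$

The measurements $\eta$ have covariance $\Sigma\succ0$, and their corrected values $x$ must satisfy $m$ model equations. The maps $T:\mathbb R^{n+1}\to\mathbb R^{m\times N}$ and $b:\mathbb R^{n+1}\to\mathbb R^m$ are linear. The last constraint fixes the scale of the parameter $w$, with either $h(w)=w^\top w-1$ or $h(w)=c^\top w-1$. Problem (1) is known as errors-in-variables estimation or structured total least squares [13]. It occurs in regression, system identification, computer vision and econometrics [4, 5, 11, 16], and it can have many local minimizers.

Messerer, Baumgärtner and Diehl [14] analyze Sequential Convex Programming (SCP) and its quadratic variants SCQP and SQCQP. On (1), all three reduce to Bock's Constrained Gauss-Newton method (CGN) [1], which linearizes the constraints and takes the full step. Bock discovered that this method rejects a minimizer that ceases to be one when the data are mirrored at the fitted values [2]. The observation was extended to other losses in [3, 6, 14], and the last of these papers calls it desirable divergence.

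These results are local. They leave open whether a bad minimizer can pass the mirror test, and whether the global minimizer passes it. We give conditions under which the test accepts the global minimizer of (1) and nothing else.

### Outline

In Section 2 we show that the Hessian of the mirror problem compares a stationary point with every other parameter value, however distant. The comparison holds for arbitrary data, and it is effective when an index $\tau$, which depends only on $T$ and $\Sigma$, is below one. Section 3 draws the consequences for the limits of CGN. Section 4 contains the main result, Theorem 4.4. Under Gaussian noise and a uniform bound on the equation covariances, mirror stability is equivalent to global optimality with high probability, down to the order of signal strength at which estimation becomes impossible. In Section 5 we use the same structure to obtain a globally convergent SCP method.

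Earlier guarantees are of a different kind. Consistency results such as [11, 16] concern the global minimizer and presuppose that it can be found. Forneron and Zhong [7] prove global convergence of Gauss-Newton under a rank condition that excludes false stationary points, whereas the problems below can have exponentially many. Cifuentes [5] gives a semidefinite relaxation of structured total least squares that is exact for sufficiently small noise. It provides deterministic certificates, which Theorem 4.4 does not. On the other hand, Theorem 4.4 allows the noise in each equation to be much larger than the signal.

### Notation and preliminaries

We write $\|a\|_A^2=a^\top Aa$ for $A\succeq0$, and $\|\cdot\|$ for the Euclidean and spectral norms. The components of $w$ are indexed from zero, and $n\ge1$. The equation errors and their covariances are

$$e(w):=T(w)\eta-b(w),\qquad \Omega(v,w):=T(v)\Sigma T(w)^\top,\qquad \Omega(w):=\Omega(w,w).$$

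We call $w$ *admissible* if $\Omega(w)\succ0$. For such $w$, LICQ holds, and minimization over $x$ gives $x=\eta-\Sigma T(w)^\top\lambda$, with multiplier and cost

$$\lambda=\Omega(w)^{-1}e(w),\qquad f(w)=\tfrac12\|e(w)\|^2_{\Omega(w)^{-1}}.$$

The function $f$ is invariant under scaling of $w$, and

$$T(v)x-b(v)=e(v)-\Omega(v,w)\lambda,\qquad \nabla f(w)^\top v=\lambda^\top\big(e(v)-\Omega(v,w)\lambda\big). \tag{2}$$

At a KKT point the multiplier of $h$ vanishes, as one sees by differentiating the Lagrangian in the direction $w$. Hence the KKT points with admissible $w$ correspond to the normalized zeros of $\nabla f$. The term *stationary point* always refers to these.

At a stationary point, the Hessian of the Lagrangian is the sum of the Gauss-Newton Hessian $B$ and the error matrix $E$. In a direction $(\xi,v)\in\mathbb R^N\times\mathbb R^{n+1}$, their quadratic forms are

$$\|\xi\|^2_{\Sigma^{-1}}\qquad\text{and}\qquad 2\lambda^\top T(v)\xi. \tag{3}$$

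Let $Z$ be a basis of the null space of the constraint Jacobian, and set $\widetilde B=Z^\top BZ$ and $\widetilde E=Z^\top EZ$. The point is *regular* if $\widetilde B\succ0$. Its *rate* $\alpha(w)$ is the smallest $\alpha\ge0$ with

$$-\alpha\widetilde B\preceq\widetilde E\preceq\alpha\widetilde B,$$

or $\infty$ if there is none. We use two facts from [14].

- A regular stationary point is a fixed point of the CGN iteration map. The Jacobian there is $-Z\widetilde B^{-1}Z^\top E$ and has spectral radius $\alpha(w)$ [14, Thm. 4.5]. That theorem is stated for minimizers, but its computation (43)–(58) does not use minimality.
- For the mirrored data $2x-\eta$, the point $(x,w)$ is again a KKT point, with multiplier $-\lambda$ and Hessian $B-E$ [14, Lemmas 5.3 and 5.4].

Accordingly, we call a stationary point *mirror stable* if $\widetilde B-\widetilde E\succeq0$. Every stationary point with $\alpha(w)\le1$ is mirror stable. All these notions are invariant under invertible linear transformations of $x$ and of the model equations.

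### Illustrative Example

**Example 1.1.** We fit a line $w^\top x_i=0$ through the origin to two independent measurements $\eta_1=\eta_2=(0,1)$, with covariances

$$\Sigma_{1,2}=\begin{bmatrix}1&\pm\rho\\ \pm\rho&1\end{bmatrix},\qquad \rho=\tfrac34 .$$

For $w=(\cos\phi,\sin\phi)$ the cost is

$$f_{\rm ex}(w)=\frac{\sin^2\phi}{1-\rho^2\sin^22\phi}.$$

The parameter $w_{\rm good}=(1,0)$ fits both measurements exactly. At $\phi=\pi/2+\varepsilon$ the cost is $1+(4\rho^2-1)\varepsilon^2+\mathcal O(\varepsilon^4)$. Thus $w_{\rm bad}=(0,1)$ is a strict local minimizer too, although its line is perpendicular to the correct one.

## 2. MIRRORING AS A GLOBAL TEST

The following quantity measures how far the cross-covariances $\Omega(v,w)$ are from being symmetric matrices.

**Definition 2.1** (Asymmetry index). Let $D(v,w):=\Omega(v,w)-\Omega(w,v)$. The index $\tau$ is the smallest number such that

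$$y^\top D(v,w)z\le\tau\,\|y\|_{\Omega(w)}\|z\|_{\Omega(v)}\qquad\text{for all } v,w,y,z, \tag{4}$$

and $\tau=\infty$ if there is no such number.

**Proposition 2.2.** *We have $\tau=0$ in each of the following cases.*

(a) *$\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$, and equation $i$ involves only the block $x_i$. This covers regression, $w^\top x_i=0$, with arbitrary $\Sigma_i$. It also covers rational models, $(c_i^\top w)x_i=a_i^\top w$ with scalar $x_i$.*

(b) *$\Sigma$ is block diagonal, and the equations are $\sum_i z_i\,w^\top x_i=0$ with known instruments $z_i\in\mathbb R^m$.*

(c) *$\Sigma$ is Toeplitz, and the equations are $\sum_{j=-n}^n w_{|j|}x_{i+j}=0$ for $n<i\le N-n$.*

*Proof.* Recall that $\Omega(w,v)=\Omega(v,w)^\top$. In (a) this matrix is diagonal, and in (b) it equals $\sum_i(v^\top\Sigma_iw)z_iz_i^\top$. In (c), with $\Sigma_{ii'}=\gamma(i-i')$, the entries of $\Omega(v,w)$ are $\sum_{j,l}v_{|j|}w_{|l|}\gamma(i-i'+j-l)$. The substitution $(j,l)\mapsto(-l,-j)$ exchanges $v$ and $w$. $\square$

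### 2.1. Comparison with Distant Parameters

We first eliminate $x$ from the second order conditions. For admissible $w$ with multiplier $\lambda$, and for $s\in\mathbb R$, define a quadratic form in $v$ by

$$Q_s(v;w):=\big\|e(v)-\big(\Omega(v,w)+s\,\Omega(w,v)\big)\lambda\big\|^2_{\Omega(w)^{-1}}-s^2\|\lambda\|^2_{\Omega(v)}. \tag{5}$$

**Lemma 2.3.** *For every admissible $w$ we have $Q_1(v;w)=v^\top\nabla^2f(w)v$. If $w$ is stationary, then the following hold.*

(a) *$\widetilde B+s\widetilde E\succeq0$ if and only if $Q_s(v;w)\ge0$ for all $v\in\mathbb R^{n+1}$.*

(b) *For any linear hyperplane not containing $w$, we have $\widetilde B+s\widetilde E\succ0$ if and only if $Q_s(\cdot\,;w)$ is positive definite on that hyperplane.*

*Proof.* The derivative of $\lambda$ in direction $v$ is

$$\dot\lambda=\Omega(w)^{-1}\big(e(v)-(\Omega(v,w)+\Omega(w,v))\lambda\big).$$

Differentiating (2) therefore gives $v^\top\nabla^2f(w)v=\|\dot\lambda\|^2_{\Omega(w)}-\|\lambda\|^2_{\Omega(v)}=Q_1(v;w)$.

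Now let $w$ be stationary and take $\Sigma=I$. By (2), the linearized model equations define the space

$$\mathcal T=\{(\xi,v)\mid T(w)\xi=\Omega(v,w)\lambda-e(v)\}.$$

The columns of $Z$ span the part of $\mathcal T$ on which $\nabla h(w)^\top v=0$. The line through $(0,w)\in\mathcal T$ is a complement of this part. By (3), the form of $B+sE$ is

$$q(\xi,v)=\|\xi\|^2+2s\lambda^\top T(v)\xi=\|\xi+sT(v)^\top\lambda\|^2-s^2\|\lambda\|^2_{\Omega(v)}.$$

On $\mathcal T$ we have $\lambda^\top T(w)\xi=-\nabla f(w)^\top v=0$. Hence adding a multiple of $(0,w)$ does not change $q$. The normalization can thus be dropped in (a), and replaced by any hyperplane not containing $w$ in (b).

For fixed $v$, the vector $\zeta=\xi+sT(v)^\top\lambda$ ranges over all solutions of $T(w)\zeta=r$, where

$$r=(\Omega(v,w)+s\,\Omega(w,v))\lambda-e(v).$$

The least value of $\|\zeta\|^2$ is $\|r\|^2_{\Omega(w)^{-1}}$, so $\min_\xi q(\xi,v)=Q_s(v;w)$. Together with $q(\xi,0)=\|\xi\|^2$, this proves both claims. $\square$

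In the lemma, $v$ is a direction. Since $e$ and $T$ are linear, we may equally read it as a competing parameter value. Mirroring corresponds to $s=-1$, where the cross-covariances in (5) cancel up to $D(v,w)$. These two facts give the following theorem.

**Theorem 2.4** (Global comparison). *Assume $\tau<1$, and let $w$ be a stationary point for arbitrary data.*

(a) *If $\widetilde E\preceq\alpha\widetilde B$ for some $\alpha\ge1$, then*

$$\Big(\frac2\alpha-1-\tau\Big)\|\lambda\|_{\Omega(v)}\le\|e(v)\|_{\Omega(w)^{-1}}\qquad\text{for all }v\in\mathbb R^{n+1}. \tag{6}$$

(b) *If some admissible parameter fits the data exactly and $f(w)>0$, then $w$ is not mirror stable, and*

$$\alpha(w)\ge\frac2{1+\tau}>1 .$$

(c) *If $w$ is mirror stable and $v$ is admissible, then*

$$f(w)\le\frac{\chi(v,w)}{(1-\tau)^2}\,f(v),$$

*where $\chi(v,w)$ is the ratio of the largest to the smallest eigenvalue of $\Omega(w)^{-1}\Omega(v)$.*

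*Proof.* Inequality (4) and the Cauchy-Schwarz inequality give, respectively,

$$\|D(v,w)\lambda\|_{\Omega(w)^{-1}}\le\tau\|\lambda\|_{\Omega(v)},\qquad \|\Omega(w,v)\lambda\|_{\Omega(w)^{-1}}\le\|\lambda\|_{\Omega(v)}. \tag{7}$$

Lemma 2.3 with $s=-1/\alpha$ then yields

$$\begin{aligned}\tfrac1\alpha\|\lambda\|_{\Omega(v)}&\le\big\|e(v)-D(v,w)\lambda-(1-\tfrac1\alpha)\Omega(w,v)\lambda\big\|_{\Omega(w)^{-1}}\\&\le\|e(v)\|_{\Omega(w)^{-1}}+\big(\tau+1-\tfrac1\alpha\big)\|\lambda\|_{\Omega(v)},\end{aligned}$$

which is (a).

For (b), let $v$ be the exact fit. The right-hand side of (6) vanishes, while $\|\lambda\|_{\Omega(v)}>0$. So $\widetilde E\preceq\alpha\widetilde B$ fails for $1\le\alpha<2/(1+\tau)$. As $\widetilde B\succeq0$, it fails for all smaller $\alpha$ as well.

For (c), let $c_1\Omega(w)\preceq\Omega(v)\preceq c_2\Omega(w)$ with $c_2/c_1=\chi(v,w)$. Then $\|\lambda\|^2_{\Omega(v)}\ge2c_1f(w)$ and $\|e(v)\|^2_{\Omega(w)^{-1}}\le2c_2f(v)$. Insert both bounds into (6) with $\alpha=1$. $\square$

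**Example 2.5.** At $w_{\rm bad}$ in Example 1.1 we have $\lambda=(1,1)$ and

$$Q_s(w_{\rm good};w_{\rm bad})=2\rho^2(1+s)^2-2s^2.$$

This is nonnegative exactly for $-\rho/(1+\rho)\le s\le\rho/(1-\rho)$. Hence $\alpha(w_{\rm bad})=1+1/\rho=7/3$. The example also shows that local minimality alone implies no bound like (c).

### 2.2. Sharpness

**Proposition 2.6.** *Let $\theta\ge0$ and $a\in(\frac12,1)$. There is a problem (1) with $\tau=\theta$, exact data and all $w\ne0$ admissible, which has a regular, strict, non-global local minimizer with rate $(1+a)/(a+\theta)$.*

Letting $a\to1$ shows that Theorem 2.4(b) is optimal for each $\tau<1$. For each $\tau>1$, the false minimizer attracts CGN.

*Proof.* Let $x=(x^0,x^1)\in\mathbb R^2\times\mathbb R^2$, $T(w)x=w_0x^0+w_1x^1$ and $b=0$. With $\beta=2a+\theta$, set

$$\Sigma=\begin{bmatrix}S&K\\K^\top&I\end{bmatrix},\qquad S=\begin{bmatrix}1&0\\0&2\beta^2+2\end{bmatrix},\qquad K=\begin{bmatrix}0&a\\a+\theta&0\end{bmatrix}.$$

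Then $\Sigma\succ0$, because $S\succ KK^\top$. Write $Y_{ij}=w_iy_j$ and $X_{ij}=v_iz_j$ for $i=0,1$ and $j=1,2$. We have

$$\begin{aligned}y^\top D(v,w)z&=\theta\,(Y_{12}X_{01}+Y_{01}X_{12}-Y_{11}X_{02}-Y_{02}X_{11}),\\ \|y\|^2_{\Omega(w)}&=Y_{01}^2+Y_{12}^2+Y_{11}^2+(2\beta^2+2)Y_{02}^2+2\beta Y_{02}Y_{11}\\&\ge Y_{01}^2+Y_{12}^2+\tfrac12Y_{11}^2+2Y_{02}^2 .\end{aligned}$$

The same lower bound in terms of $X$ holds for $\|z\|^2_{\Omega(v)}$, so Cauchy-Schwarz gives $\tau\le\theta$. Equality is attained at $v=z=(1,0)$ and $w=y=(0,1)$.

Take the data $\eta^0=0$ and $\eta^1=(1,0)$. Then $v=(1,0)$ is an exact fit. The point $w=(0,1)$ has $\lambda=(1,0)$ and is stationary by (2). Moreover,

$$Q_s(v;w)=(a+\theta+sa)^2-s^2 .$$

This is positive exactly for $-(a+\theta)/(1+a)<s<(a+\theta)/(1-a)$, an interval that contains $0$ and $1$. Lemma 2.3 gives the claim. $\square$

For $\tau=0$ the factor $\chi$ in Theorem 2.4(c) is optimal too. Consider regression with $\eta_1=(0,1)$, $\Sigma_1=I$, $\eta_2=(\beta,0)$ and $\Sigma_2=\operatorname{diag}(\chi,1)$, where $\beta,\chi>1$. For the same $v$ and $w$, the point $w$ is stationary and $Q_s(v;w)=\beta^2-s^2$. Thus $\alpha(w)=1/\beta<1$, while $f(w)/f(v)=\chi/\beta^2$. Exact global optimality therefore requires some assumption on the data.

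### 2.3. Robust Loss Functions

In case (a) of Proposition 2.2, replace the objective of (1) by a convex loss

$$\sum_{i=1}^m\psi\big(\|x_i-\eta_i\|^2_{\Sigma_i^{-1}}\big),\qquad \psi\text{ smooth},\quad\psi'>0,\quad\psi''\le0. \tag{8}$$

The pseudo Huber loss of [14], $\psi(r)=\sqrt{\delta^2+r}-\delta$, is of this form. Now $B$ is the Hessian of (8), and at regular points $\alpha(w)$ is the common rate of SCP, SCQP and SQCQP [14, Thm. 4.5]. Let $d_i(w)=|e_i(w)|/\Omega_{ii}(w)^{1/2}$ be the distance of measurement $i$ from the model.

**Corollary 2.7.** *For the loss (8) and arbitrary data, every mirror stable KKT point with admissible $w$ is globally Pareto optimal: no admissible $v$ has $d_i(v)\le d_i(w)$ for all $i$ with strict inequality for some $i$. If an admissible exact fit exists, then every admissible KKT point with nonzero residual has rate at least $2$.*

*Proof.* Let $\omega_i=2\psi'(\|x_i-\eta_i\|^2_{\Sigma_i^{-1}})$. The point is also a KKT point of (1) with the covariances $\Sigma_i/\omega_i$, and it has the same $\lambda$, $E$ and $Z$ there. Since $\psi''\le0$, the matrix $B$ of this quadratic problem dominates that of (8). Every inequality $\widetilde E\preceq\alpha\widetilde B$ therefore carries over to the quadratic problem, which has $\tau=0$.

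The second claim now follows from Theorem 2.4(b). For the first, (6) with $\alpha=1$ reads

$$\sum_ic_i\,d_i(w)^2\le\sum_ic_i\,d_i(v)^2,\qquad c_i=\omega_i\,\frac{\Omega_{ii}(v)}{\Omega_{ii}(w)}>0.\qquad\square$$

## 3. LIMITS OF THE FULL STEP METHOD

We return to the quadratic loss. For iteration maps with nonsingular Jacobian, it is well known that unstable fixed points are almost never limits [12]. The Jacobian of the CGN map can be singular everywhere, so we add a rank argument to the usual proof.

**Proposition 3.1.** *The initial guesses $z_0=(x_0,w_0)$ from which CGN converges to a regular stationary point with rate greater than one form a Lebesgue null set.*

*Proof.* The iteration map $\Psi$ is rational. It is defined wherever the KKT matrix of the subproblem is invertible.

Let $z^*$ be a regular stationary point with rate greater than one, and let $A$ be the Jacobian of $\Psi$ there. Split each vector as $d=d^u+d^c$, according to the eigenvalues of $A$ with modulus greater than one and the remaining ones. For small $\varepsilon>0$ there are norms on the two subspaces with

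$$|Ad^u|\ge(1+4\varepsilon)|d^u|,\qquad |Ad^c|\le(1+\varepsilon)|d^c|.$$

Put $|d|=\max(|d^u|,|d^c|)$. Let $U$ be an open ball around $z^*$ on which the Jacobian is within $\varepsilon$ of $A$, and let $S$ be the Borel set of points whose orbits stay in $U$.

If the difference $d\neq0$ of two points of $S$ satisfies $|d^u|\ge|d^c|$, then so does the difference of their images, and $|d^u|$ grows by a factor of at least $1+3\varepsilon$. This is impossible because $U$ is bounded. So $S$ meets each translate of the unstable subspace at most once, and it is null by Fubini's theorem. Countably many balls $U$ cover all the points $z^*$. It thus suffices to show that $\Psi^{-k}(S)$ is null for each $k$.

The maximal rank of the Jacobian of $\Psi^l$ is nonincreasing in $l$, so it equals some constant $r$ for all $l\ge j$. Since $\Psi^{j+k}$ is rational, its Jacobian has rank $r$ almost everywhere. Let $z\in\Psi^{-k}(S)$ be a point with this rank, and let $z'=\Psi^k(z)\in S$. By the chain rule, $\Psi^j$ has its maximal rank $r$ at $z'$.

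The constant rank theorem gives a neighborhood $V'$ of $z'$ that $\Psi^j$ maps submersively onto an $r$-dimensional manifold $\mathcal Y$. We take $V'$ so small that it and its first $j$ images lie in $U$. Then $V'\cap\Psi^{-j}(S)$ is contained in the null set $S$, so $S\cap\mathcal Y$ is null in $\mathcal Y$. Near $z$, the map $\Psi^{j+k}$ is a submersion into $\mathcal Y$, and it sends $\Psi^{-k}(S)$ into $S\cap\mathcal Y$. Hence $\Psi^{-k}(S)$ is null near $z$. A countable cover completes the proof. $\square$

In particular, suppose that $\tau<1$ and that an admissible exact fit exists. Then, from almost every initial guess, any regular limit of CGN is an exact fit.

## 4. NOISY MEASUREMENTS

We now show that mirror stability identifies the global minimizer even when the residuals are large. The mean noise contribution to $f$ does not depend on $w$, a fact that underlies the consistency results [11, 16]. We will see that the mean noise contribution to the mirrored form $Q_{-1}$ vanishes. From here on, $h(w)=w^\top w-1$.

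**Assumption 4.1.** The data are $\eta=\bar x+\nu$, where $\nu\sim\mathcal N(0,\Sigma)$ and $T(\bar w)\bar x=b(\bar w)$ for a unit vector $\bar w$. There are $\Omega_0\succ0$ and $\kappa\ge1$ with

$$\Omega_0\preceq\Omega(w)\preceq\kappa\,\Omega_0\qquad\text{for all unit vectors }w.$$

For regression, the last condition holds if each $\Sigma_i$ has condition number at most $\kappa$. The sizes and orientations of the $\Sigma_i$ are arbitrary. Rational models do not satisfy the condition, because their denominators can vanish.

Under Assumption 4.1, the global minimizer of $f$ is the maximum likelihood estimate. We define the signal matrix $G$, the signal strength $\mu$ and a fluctuation scale by

$$Gv:=T(v)\bar x-b(v),\qquad \mu:=\min_{v\perp\bar w,\ \|v\|=1}\|Gv\|_{\Omega_0^{-1}},\qquad \Delta(k,t):=\sqrt{m(k+t)}+k+t .$$

Note that $G\bar w=0$. We fix $t\ge0$ and abbreviate $\Delta=\Delta(n,t)$. In the lemmas and proofs we normalize $\Sigma=I$ and $\Omega_0=I$, so that $\|T(v)\|\le\sqrt\kappa\|v\|$. The letter $C$ denotes constants that depend only on $\kappa$ and may change from line to line.

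### 4.1. Uniform Control of the Noise

For $M\in\mathbb R^{m\times m}$, the deviation of $e(u)^\top Me(v)$ from its mean is

$$\operatorname{dev}(M;u,v):=e(u)^\top Me(v)-(Gu)^\top MGv-\operatorname{tr}\big(M\Omega(v,u)\big).$$

**Lemma 4.2.** *Let Assumption 4.1 hold, and let $\Theta$ be a subset of the unit ball of $\mathbb R^k$ with $k\ge n$. Let $M:\Theta\to\mathbb R^{m\times m}$ be bounded by $L$ and $L$-Lipschitz. With probability at least $1-\exp(-t)$, all $\theta\in\Theta$ and all unit vectors $u,v$ satisfy*

$$|\operatorname{dev}(M(\theta);u,v)|\le CL\Big(\sqrt{\Delta(k,t)}\,\big(\|Gu\|+\|Gv\|\big)+\Delta(k,t)\Big). \tag{9}$$

*Proof.* This is a standard chaining argument. Take $L=1$. Since $e(v)=Gv+T(v)\nu$, the deviation consists of two terms linear in $\nu$ and the term

$$X_\omega=\nu^\top A_\omega\nu-\operatorname{tr}A_\omega,\qquad A_\omega=T(u)^\top M(\theta)T(v),\qquad\omega=(\theta,u,v).$$

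The matrices $A_\omega$ are bounded by $C$, are $C$-Lipschitz in $\omega$, and have rank at most $m$. For them and their differences, the Frobenius norm is therefore at most $\sqrt{2m}$ times the spectral norm. Put $g(y)=C(\sqrt{my}+y)$. By the Hanson-Wright inequality [18, Thm. 6.2.1], each of the events

$$|X_\omega|>g(y),\qquad |X_\omega-X_{\omega'}|>\|\omega-\omega'\|\,g(y)$$

has probability at most $2\exp(-y)$.

The index set lies in a ball of radius 2 and dimension at most $5k$. For each $j\ge0$ it has a $2^{-j}$-net with at most $(1+2^{j+2})^{5k}$ points. Link each point of net $j\ge1$ to a nearest point of net $j-1$. Apply the first tail bound to net $0$, and the second to the links of level $j$, with $y=C(j+1)(k+t)$. A union bound and continuity show that, with probability at least $1-\frac13\exp(-t)$,

$$\sup_\omega|X_\omega|\le C\sum_{j\ge0}2^{-j}(j+1)\,g(k+t)\le C\Delta(k,t).$$

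The linear term $(Gu)^\top M(\theta)T(v)\nu$ equals $\|Gu\|\,a^\top M(\theta)T(v)\nu$ for a unit vector $a$ in the range of $G$. This range has dimension at most $n$. The same argument, with index $(\theta,a,v)$ and the Gaussian tail $g(y)=C\sqrt y$, bounds the term by $C\|Gu\|\sqrt{k+t}$. The other linear term is treated alike. $\square$

Let $\bar f$, $\bar\lambda$ and $\bar Q_s$ denote $f$, $\lambda$ and $Q_s$ for the exact data $\bar x$. The next lemma does not involve $\tau$.

**Lemma 4.3.** *Under Assumption 4.1, the following hold with probability at least $1-\exp(-t)$.*

(a) *For all unit vectors $v,w$ and $s=\pm1$,*

$$|f(w)-\tfrac m2-\bar f(w)|\le C\big(\sqrt\Delta\,\|Gw\|+\Delta\big), \tag{10}$$

$$|Q_s(v;w)-\bar Q_s(v;w)|\le C\big(\sqrt\Delta\,(\|Gv\|+\|Gw\|)+\Delta\big). \tag{11}$$

(b) *For each $c>0$ there is a constant $c'$, depending only on $c$ and $\kappa$, with the following property. If $\mu^2\ge c'\Delta$, then the global minimizer $\hat w$ is unique up to sign, is regular, and has $\alpha(\hat w)<1$. Moreover, every stationary unit vector $w$ with $\|Gw\|\le c\sqrt\Delta$ equals $\pm\hat w$.*

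*Proof.* (a) Insert $\lambda=\Omega(w)^{-1}e(w)$ into (5). Then $f$ and $Q_{\pm1}$ become sums of at most three terms $e(u)^\top Me(u')$ with $u,u'\in\{v,w\}$. Each $M$ is a fixed polynomial in $\Omega(w)^{-1}$, $\Omega(v,w)$, $\Omega(w,v)$ and $\Omega(v)$. It is thus bounded by $C$ and $C$-Lipschitz in $(v,w)$. We apply Lemma 4.2 with $k=2n+2$ to each term. The union bound only changes the constant.

It remains to add up the trace terms, that is, to compute the means for $G=0$. For $f$ the mean is $m/2$. For $Q_s$, the multiplier $\lambda$ has covariance $\Omega(w)^{-1}$. The vector $e(v)-\Omega(v,w)\lambda$ is uncorrelated with $\lambda$ and has covariance $\Omega(v)-\Omega(v,w)\Omega(w)^{-1}\Omega(w,v)$. With $K=\Omega(w)^{-1/2}\Omega(v,w)\Omega(w)^{-1/2}$, and since $\|K\|_F=\|K^\top\|_F$, the mean of $Q_s$ is

$$(1-s^2)\Big(\operatorname{tr}\big(\Omega(w)^{-1}\Omega(v)\big)-\|K\|_F^2\Big).$$

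It vanishes for the original problem, $s=1$, and for the mirror problem, $s=-1$.

(b) We work on the event of (a). By compactness, $f$ has a global minimizer $\hat w$ on the unit sphere. We have $\bar f(\hat w)\ge\|G\hat w\|^2/(2\kappa)$ and $f(\hat w)\le f(\bar w)$. So (10) gives $\|G\hat w\|\le C\sqrt\Delta$, and we may assume that $c$ is at least this constant.

For unit vectors $v,w$ we have $\|\bar\lambda\|\le\|Gw\|$ and $\|\Omega(v,w)\|\le\kappa$. With the inequality $\|a-a'\|^2\ge\frac12\|a\|^2-\|a'\|^2$, this gives

$$\bar Q_{\pm1}(v;w)\ge\frac{\|Gv\|^2}{2\kappa}-(4\kappa^2+\kappa)\|Gw\|^2 .$$

Suppose that $\|Gw\|\le2c\sqrt\Delta$ and $v\perp\bar w$. By (11) there is a constant $c''$, depending only on $c$ and $\kappa$, with

$$Q_{\pm1}(v;w)\ge\frac{\|Gv\|^2}{4\kappa}-c''\Delta\ge\frac{\mu^2}{4\kappa}-c''\Delta. \tag{12}$$

Choose $c'>\max(4\kappa c'',4c^2)$, so that the right-hand side is positive.

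Consider the convex set

$$\mathcal R=\{\bar w+u\mid u\perp\bar w,\ \|Gu\|\le2c\sqrt\Delta\}.$$

Its points have norm at least one, so (12) applies to their normalizations. By Lemma 2.3 and scale invariance, $f$ is strictly convex on $\mathcal R$. It has at most one stationary point there.

A unit vector with $\|Gw\|\le c\sqrt\Delta$ satisfies $\sin\angle(w,\bar w)\le c\sqrt\Delta/\mu\le\frac12$. Hence $w/(\bar w^\top w)\in\mathcal R$, which proves both uniqueness claims. Finally, apply Lemma 2.3(b) at $\hat w$ with the hyperplane $\bar w^\perp$. By (12) we get $\widetilde B\pm\widetilde E\succ0$, so $\widetilde B\succ0$ and $\alpha(\hat w)<1$. $\square$

### 4.2. Mirror Stability and Global Optimality

**Theorem 4.4** (Only the global minimizer survives mirroring). *Let Assumption 4.1 hold, and let $\tau<1$ and $t\ge0$. There is a constant $C_*$, depending only on $\kappa$ and $\tau$, such that the following hold with probability at least $1-\exp(-t)$.*

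(a) *Whatever the signal strength, every mirror stable stationary point $w$ satisfies*

$$\mu^2\sin^2\angle(w,\bar w)\le\|Gw\|^2_{\Omega_0^{-1}}\le C_*\Delta .$$

(b) *Suppose that*

$$\mu^2\ge C_*\big(\sqrt{m(n+t)}+n+t\big). \tag{13}$$

*Then a stationary point is mirror stable if and only if it is the global minimizer, which is unique up to sign. CGN converges locally to the global minimizer, and every other stationary point has rate greater than one. From almost every initial guess, if CGN converges to a regular stationary point, then that point is the global minimizer.*

*Proof.* We work on the event of Lemma 4.3. Let $w$ be mirror stable, and test it against the true parameter. By Lemma 2.3, $Q_{-1}(\bar w;w)\ge0$. For the exact data, $G\bar w=0$ and (4) give

$$\bar Q_{-1}(\bar w;w)=\|D(\bar w,w)\bar\lambda\|^2_{\Omega(w)^{-1}}-\|\bar\lambda\|^2_{\Omega(\bar w)}\le-(1-\tau^2)\|\bar\lambda\|^2_{\Omega(\bar w)}\le-\frac{1-\tau^2}{\kappa^2}\|Gw\|^2 .$$

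This estimate does not require $w$ to be stationary for $\bar f$. With (11) we obtain

$$\frac{1-\tau^2}{\kappa^2}\|Gw\|^2\le C\big(\sqrt\Delta\,\|Gw\|+\Delta\big).$$

Hence $\|Gw\|\le c\sqrt\Delta$ with $c=C/(1-\tau^2)$, which proves (a).

Now apply Lemma 4.3(b) with this $c$, and take $C_*=\max(c^2,c')$. Under (13), every mirror stable point equals $\pm\hat w$. Conversely, $\hat w$ is regular with $\alpha(\hat w)<1$, so it is mirror stable and locally attracting. A stationary point that is not mirror stable has rate greater than one. The last claim follows from Proposition 3.1. $\square$

The total noise energy in the equations is of order $m$. For $m\gg n$, condition (13) thus allows a signal-to-noise ratio per equation of order $\sqrt{n/m}$.

The theorem fails for every $\tau>1$. The false attractor of Proposition 2.6 satisfies $\widetilde B\pm\widetilde E\succ0$, so it persists under small perturbations of the data. If the signal in that example is scaled up, the false attractor is present with probability tending to one.

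### 4.3. False Minima and the Signal Threshold

Theorem 4.4 would say little if its assumptions excluded false local minimizers. They do not.

**Proposition 4.5.** *Fix $n$. There are $\kappa$ and a family of regression problems, indexed by $m\in\{2n,4n,\dots\}$ and $\mu>0$, that satisfy Assumption 4.1 and have $\tau=0$, with the following property. As $\mu^2/\sqrt m\to\infty$, the probability that $f$ has at least $2^n$ pairwise non-proportional local minimizers tends to one.*

*Proof.* For each $j=1,\dots,n$ and each sign, take $k=m/(2n)$ measurements. Their true value is $a$ times the $j$-th coordinate vector, and their covariance is given by

$$w^\top\Sigma_{j,\pm}w=(w_0-w_j)^2\pm2\rho(w_0-w_j)w_j+w_j^2+\varepsilon\|w\|^2,\qquad\rho=\tfrac34 .$$

The true parameter is $\bar w=(1,0,\dots,0)$. For $\varepsilon=0$ and $w_0=1$,

$$\frac{\bar f(w)}{ka^2}=\sum_{j=1}^nf_{\rm ex}(1-w_j,w_j).$$

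By Example 1.1, each point of $\{0,1\}^n$ is a strict local minimizer of this function. Choose disjoint closed balls around these points such that the values on each boundary exceed the value at the center. This property persists for a small $\varepsilon>0$, which we fix.

Assumption 4.1 then holds with $\Omega_0=\varepsilon I$ and a fixed $\kappa$. We have $\mu^2=2ka^2/\varepsilon$, and $\|Gw\|_{\Omega_0^{-1}}\le\mu$ for unit $w$. For each fixed $t$, the error in (10) is uniformly $o(\mu^2)$. The gap between the boundary and center values of $\bar f$ is a fixed multiple of $\mu^2$. Hence, with probability tending to one, $f$ has a local minimizer inside each ball. $\square$

Next we show that the order $\sqrt{mn}$ cannot be lowered by any method. For $n=1$, a result of this kind is due to Mikusheva and Sun [15]. The proof below is the standard second moment argument.

**Proposition 4.6.** *Consider regression with $\Sigma_i=I$ and $\Omega_0=I$. Draw $\bar w$ uniformly from the unit sphere, and draw the $\bar x_i$ independently from $\mathcal N(0,\theta(I-\bar w\bar w^\top))$ with $\theta=\sqrt{n/m}$. Then $\mu^2/\sqrt{mn}\to1$ in probability as $m/n\to\infty$. Nevertheless, every estimator $\tilde w(\eta)$ satisfies*

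$$\mathbb P\big(\sin\angle(\tilde w,\bar w)\le\tfrac12\big)\le0.91^n .$$

*Proof.* The number $\mu/\sqrt\theta$ is the smallest singular value of a standard Gaussian $m\times n$ matrix. It equals $\sqrt m+\mathcal O(\sqrt n)$ in probability [18, Thm. 4.6.1], which gives the first claim.

Let $\mathbb P_0$ be the law under which the $\eta_i$ are independent $\mathcal N(0,(1+\theta)I)$ vectors, independent of $\bar w$. Under $\mathbb P_0$, the squared sine has the distribution $\operatorname{Beta}(\frac n2,\frac12)$. Rescaling the Beta integral shows that the event has probability at most $2^{-n}$.

Given $\bar w$, the two laws differ only in the variance along $\bar w$. The second moment of the likelihood ratio is therefore

$$\Big(1+\frac{\theta^2}{1+2\theta}\Big)^{m/2}\le\exp(n/2).$$

By Cauchy-Schwarz, the probability in question is at most $\exp(n/4)\,2^{-n/2}\le0.91^n$. $\square$

## 5. A GLOBALIZATION THAT KEEPS THE MIRROR TEST

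Theorem 4.4 restricts the limits of CGN, but it does not guarantee that a limit exists. A line search on $f$ promotes convergence, but it can end in the false minimizers of Proposition 4.5. We therefore apply the line search to a lifted cost.

Extend $ww^\top\mapsto\Omega(w)$ linearly to symmetric matrices $W$, and write the result as $\Omega[W]$. Let $H$ be the matrix with $e(w)=Hw$, and consider

$$\min_{W\in\mathcal W}\ F(W):=\tfrac12\operatorname{tr}\big(\Omega[W]^{-1}HWH^\top\big),\qquad\mathcal W:=\{W\succeq0\mid\operatorname{tr}W=1\}. \tag{14}$$

Under Assumption 4.1, $F$ is smooth near $\mathcal W$, though generally not convex, and $F(ww^\top)=f(w)$. If $W=\sum_j\gamma_ju_ju_j^\top$ is an eigendecomposition, then

$$P(v;W):=2v^\top\nabla F(W)v=\|e(v)\|^2_{\Omega[W]^{-1}}-\sum_j\gamma_j\big\|\Omega[W]^{-1}e(u_j)\big\|^2_{\Omega(v)}. \tag{15}$$

Scale invariance gives $\operatorname{tr}(\nabla F(W)W)=0$. So $W$ satisfies the first order conditions of (14) if and only if $\nabla F(W)\succeq0$, and in that case $\nabla F(W)W=0$. We also have $\nabla f(w)=2\nabla F(ww^\top)w$.

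For $\tau=0$, a comparison of (15) with (5) shows that $P(v;ww^\top)=Q_{-1}(v;w)$. The first order critical points of (14) with rank one are then exactly the mirror stable stationary points of (1).

The matrix $\nabla F(ww^\top)$ is familiar from the eigenvector iterations of Osborne [17] and Chojnacki et al. [4]. Kanatani and Sugaya [10] found experimentally that it helps to select its smallest eigenvalue. For a sum of two Rayleigh quotients, Zhang [19] showed that such an extreme eigenvalue condition is necessary for global optimality. It is not sufficient in general [9].

We apply SCP to (14) by linearizing $F$ and keeping the convex set $\mathcal W$. The subproblem is solved by $v_kv_k^\top$, where $v_k$ is a unit eigenvector for the smallest eigenvalue of $\nabla F(W_k)$. With a line search, this is the Frank-Wolfe iteration [8],

$$W_{k+1}\in\arg\min\big\{F(W)\mid W=(1-\gamma)W_k+\gamma v_kv_k^\top,\ 0\le\gamma\le1\big\}. \tag{16}$$

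The dimension of $\mathcal W$ is of order $n^2$, so a direct use of Lemma 4.2 would miss the threshold (13). The following lemma avoids this loss.

**Lemma 5.1.** *Under Assumption 4.1, with probability at least $1-\frac12\exp(-t)$, the bound (9) holds with $k=n$ and $L=1$ simultaneously for all matrices*

$$M=\Omega[W]^{-1}\quad\text{and}\quad M=\Omega[W]^{-1}\Omega(v')\Omega[W]^{-1},\qquad W\in\mathcal W,\ \|v'\|=1 .$$

*Proof.* The matrix $R(W)=I-\Omega[W]/(2\kappa)$ is affine in $W$ and has norm at most $\varrho=1-1/(2\kappa)\in[\frac12,1)$. Expand

$$\Omega[W]^{-1}=\frac1{2\kappa}\sum_{l\ge0}R(W)^l .$$

Each power $R(W)^l$ is a convex combination of products $R(u_1u_1^\top)\cdots R(u_lu_l^\top)$ with unit vectors $u_i$. Since $\operatorname{dev}$ is linear in $M$, it suffices to bound it for products of $j$ such factors, with at most one factor $\Omega(v')$ inserted.

For each $j$ there are $j+2$ patterns of this kind. Each is a function of at most $j+1$ unit vectors, which we stack and divide by $\sqrt{j+1}$. Lemma 4.2 then applies with $k=(j+1)(n+1)$ and $L=C(j+1)\varrho^j$. We use it with $t+2(j+1)$ in place of $t$. The total failure probability is at most

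$$\sum_{j\ge0}(j+2)\exp(-t-2j-2)\le\tfrac12\exp(-t).$$

Moreover, $\Delta(k,t+2j+2)\le4(j+1)\Delta$. Summing the bounds over all patterns therefore costs a factor of at most $C\sum_j(j+2)^3\varrho^j$, which depends only on $\kappa$. $\square$

**Theorem 5.2** (Convergence from every initial guess). *Let Assumption 4.1 hold, with no condition on $\tau$. There is a constant $C_*$, depending only on $\kappa$, such that (13) implies the following with probability at least $1-\exp(-t)$. The only first order critical point of (14) is $\hat w\hat w^\top$, where $\hat w$ is the global minimizer of $f$. The iterates (16) converge to it from every $W_0\in\mathcal W$.*

*Proof.* We work on the events of Lemma 5.1 and of Lemma 4.3, the latter with $t+1$ in place of $t$. Let $\bar P$ denote (15) for the exact data, and put

$$g(W)^2=\operatorname{tr}(GWG^\top)=\sum_j\gamma_j\|Gu_j\|^2 .$$

The trace terms in (15) cancel, because $\sum_j\gamma_j\Omega(u_j)=\Omega[W]$. Since $\sum_j\gamma_j\|Gu_j\|\le g(W)$, Lemma 5.1 gives, for all unit $v$,

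$$|P(v;W)-\bar P(v;W)|\le C\big(\sqrt\Delta\,(\|Gv\|+g(W))+\Delta\big).$$

From $I\preceq\Omega[W]\preceq\kappa I$ we also obtain

$$\bar P(\bar w;W)\le-\frac{g(W)^2}{\kappa^2},\qquad\bar P(v;W)\ge\frac{\|Gv\|^2}{\kappa}-\kappa\,g(W)^2 .$$

Let $W$ be critical. Then $P(\bar w;W)\ge0$, and the first of these inequalities yields $g(W)\le C\sqrt\Delta$. The second then yields

$$P(v;W)\ge\frac{\mu^2}{2\kappa}-C\Delta>0\qquad\text{for all unit }v\perp\bar w,$$

if $C_*$ is large enough. So the kernel of $\nabla F(W)$ has dimension at most one. From $\nabla F(W)W=0$ it follows that $W=ww^\top$ and $\nabla f(w)=0$. As $\|Gw\|=g(W)\le C\sqrt\Delta$, Lemma 4.3(b) gives $w=\pm\hat w$.

It remains to prove convergence. Let $\sigma_k\ge0$ be the negative of the smallest eigenvalue of $\nabla F(W_k)$. The initial slope of the line search in (16) is $-\sigma_k$. Since $\nabla F$ is Lipschitz on the compact set $\mathcal W$, each step lowers $F$ by at least a fixed positive multiple of $\min(\sigma_k,\sigma_k^2)$. Hence $\sigma_k\to0$, and every accumulation point is critical. There is only one critical point, so the whole sequence converges to it. $\square$

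**Example 5.3.** In Example 1.1, take $W_0=w_{\rm bad}w_{\rm bad}^\top$. Formula (15) gives $P(v;W_0)=-2v_0^2$, so the subproblem selects $w_{\rm good}$. The line search accepts the full step, and (16) moves from the false local minimizer to the global one in a single iteration.

## 6. CONCLUSIONS

For errors-in-variables problems with asymmetry index $\tau<1$, the mirror test compares a stationary point with all other parameters. For exact data it rejects every false stationary point, and the threshold $\tau=1$ is sharp. With Gaussian noise and uniformly comparable equation covariances, it accepts exactly the maximum likelihood estimate with high probability, down to the optimal order of signal strength. This holds even when there are exponentially many local minimizers. Under the same statistical assumptions, a lifted SCP method with line search reaches this estimate from every initial guess.

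We have not excluded that full step CGN cycles, or that it approaches points where its subproblem is singular. It also remains open whether Theorem 4.4 has a counterpart for rational models, whose equation covariances degenerate, or for model equations that are nonlinear in the measured variables.
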